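# Coalitions in Networks of M/M/1 Queues: Stability with Side Payments within a Factor $e^{\gamma}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost sharing among users who route splittable traffic through an arbitrary network, each with its own source, destination and set of admissible paths. Side payments are allowed, and individual charges may be negative. Each coalition is valued at the total delay that it can guarantee by fixing its routing before the other users choose theirs. The core of this game can be empty.

We establish that, if the links are M/M/1 queues that can carry the demand, then a fraction $e^{-\gamma}\approx0.561$ of the optimal cost can always be collected without charging any coalition more than its guarantee. Here $\gamma$ is Euler's constant. The fraction is independent of the topology, the number of users and the load, and games with restricted path sets show that it is best possible. We also give an explicit rule that collects one half. For affine delays the best fraction is $3/4$, whereas for general convex delays no positive fraction holds for all games.

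## 1 Introduction

Routing by self-interested users is usually analyzed through the equilibria of a non-cooperative game [1], [2]. With queueing delays these equilibria can be very inefficient: for M/M/1 links the price of anarchy is unbounded, even on parallel links [3]. Users who can sign binding agreements therefore have much to gain from routing optimally [4]. Such an agreement will hold only if no group of users prefers to leave it.

Blocq and Orda [5] proposed to judge an agreement against the worst case. A departing coalition expects the remaining users to harm it as much as they can, and an agreement lies in the *core* if no coalition gains by departing under this expectation. For additive costs, they showed that proportional sharing of the optimum lies in the core when all users share one set of parallel links.

In most networks, however, users have different endpoints and different routes. One user may then be able to congest another who cannot respond. La and Anantharam [6] found that, with several source-destination pairs, the optimum need not be sustainable even in a repeated game. The general existence theorems for worst-case cores, due to Scarf [7] and, with side payments, Zhao [8], require costs that are quasi-convex or convex in the entire strategy profile. Routing costs have neither property. Indeed, the "garbage game" of Shapley and Shubik [9], whose core is empty, already arises on two M/M/1 links (Example 3.1).

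Other work covers special settings. Bachrach, Polukarov and Jennings [10] study worst-case coalition values with transfers in congestion games, with a focus on computation. Altman et al. [11] analyze a user facing an adversary on parallel M/M/1 links. Anily and Haviv [12] prove that the core is non-empty when servers pool their capacities, a model in which outsiders cannot affect a coalition.

We ask how far from stable a general network can be. Our measure is a multiplicative form of the *cost of stability* [13]: the optimal cost divided by the largest total that can be charged without driving any coalition away.

### Our Contribution

Our main result is that the supremum of the cost of stability, over all routing games with M/M/1 links and finite optimal cost, is exactly
$$e^{\gamma}=1.781\ldots$$
The upper bound (Theorem 3.1) holds for every network, all endpoints and demands, and any sets of admissible paths, including the case where all paths are admissible. The lower bound (Theorem 3.2) uses restricted path sets. We also give explicit charges that achieve a factor of $2$ (Theorem 3.3). For affine delays the supremum is $4/3$, and for general convex delays it is infinite (Section 4). These two lower bounds also use restricted path sets.

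Our game differs from that of [5] in two respects. We allow side payments, so a user may be paid for keeping off a link. We also let the coalition commit to its routing first, which amounts to letting the outsiders randomize their attack.

The main difficulty is that the outsiders cannot attack all links at once, so they must coordinate. As in Scarf's argument [7], we let them borrow the strategies that they would play in other coalitions. We coordinate their choices by the correlated rounding of Kleinberg and Tardos [14], in its exponential-clock form [15]. The new ingredient is a sharp analysis of this attack on a single queue. Its extremal case is governed by the Dickman distribution, which is the source of Euler's constant (see [16]).

## 2 Model and Game Theoretic Formulations

### 2.1 Model

A set $\mathcal N=\{1,\dots,N\}$ of users shares a finite directed graph $G(V,E)$, in which parallel links are allowed. User $i$ has a source, a destination, a demand $r^i>0$, and a non-empty set of *admissible* simple paths between its endpoints. It may split its demand over these paths in any way. We denote by $\mathbf F^i\subset\mathbb R^E$ the polytope of the resulting link flows $\mathbf f^i=(f^i_l)_{l\in E}$. For a coalition $S\subseteq\mathcal N$, let $\mathbf F^S=\prod_{i\in S}\mathbf F^i$ and $f^S_l=\sum_{i\in S}f^i_l$, and write $f_l=f_l^{\mathcal N}$.

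Link $l$ has a delay function $T_l:[0,\infty)\to[0,\infty]$. The cost of $S$ is
$$J^S(\mathbf f)=\sum_{l\in E}f^S_l\,T_l(f_l),$$
where $0\cdot\infty=0$. In a *queueing routing game*, every link is an M/M/1 queue with a propagation delay:
$$T_l(f)=\begin{cases}d_l+\dfrac{a_l}{c_l-f},& f<c_l,\\[4pt] \infty,& f\ge c_l,\end{cases}\qquad a_l,c_l>0,\quad d_l\ge0.$$
In an *affine routing game*, $T_l(f)=a_lf+d_l$ with $a_l,d_l\ge0$.

### 2.2 System Optimization

The cost of the system is $J_{sys}=J^{\mathcal N}$, and its minimum is denoted by $J^*_{sys}$. We assume throughout that $0<J^*_{sys}<\infty$. In a queueing game this only says that the demands can be routed strictly below capacity.

### 2.3 Coalitional game

**Definition 2.1.** The *guarantee* of a strategy $\mathbf x\in\mathbf F^S$ and the *worst-case cost* of $S$ are
$$\Gamma_S(\mathbf x)=\sup_{\mathbf y\in\mathbf F^{\mathcal N\setminus S}}J^S(\mathbf x,\mathbf y),\qquad w(S)=\inf_{\mathbf x\in\mathbf F^S}\Gamma_S(\mathbf x).$$

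In particular, $w(\mathcal N)=J^*_{sys}$. This is the characteristic function of the $\alpha$-core with transferable utility [8]. In [5] the outsiders first commit to a deterministic strategy, which gives a value of at most $w(S)$. If they may commit to a lottery whose outcome $S$ does not observe, the maximin value equals $w(S)$ by the minimax theorem, because $J^S$ is convex in $\mathbf x$. In affine games no lottery is needed. Our proofs use only Definition 2.1.

**Definition 2.2.** A vector of charges $\varphi\in\mathbb R^N$ is *stable* if $\varphi(S):=\sum_{i\in S}\varphi^i\le w(S)$ for every non-empty $S\subseteq\mathcal N$. Let $\Phi$ be the maximum of $\varphi(\mathcal N)$ over stable vectors. The *cost of stability* is $\rho=J^*_{sys}/\Phi$.

A charge is a user's total cost, that is, its delay plus its net payment. The core is non-empty exactly when $\rho=1$. In general, a mediator can make the optimum stable by subsidizing a fraction $1-1/\rho$ of its cost. Alternatively, it can share out the entire cost so that no coalition pays more than $\rho\,w(S)$.

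A *balanced collection* is a family $\mathcal B$ of non-empty coalitions with weights $\lambda_S>0$ such that $\sum_{S\ni i}\lambda_S=1$ for every user $i$. Linear programming duality gives the following form of the Bondareva–Shapley theorem [17].

**Lemma 2.1.** *$\Phi$ is the minimum of $\sum_{S\in\mathcal B}\lambda_Sw(S)$ over all balanced collections of coalitions with finite worst-case cost.*

## 3 Queueing Routing Games

We begin by showing that exact stability can fail.

**Example 3.1.** Consider two parallel links, each with $T(f)=1/(24-f)$. Users 1 and 2 have demand $20$ and are confined to links 1 and 2, respectively. User 3 has demand $2$ and may use both links. Then $J^*_{sys}=14$.

The coalition $\{1,3\}$ can place user 3 on link 2, so $w(\{1,3\})\le 20/4+2/2=6$. The same bound holds for $\{2,3\}$. The worst attack on $\{1,2\}$ uses a single link, so $w(\{1,2\})=20/2+20/4=15$. Giving each pair weight $1/2$ yields $\Phi\le13.5$. Hence the core is empty.

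### 3.1 The random attack

Fix a balanced collection $(\mathcal B,\lambda)$. For each $S\in\mathcal B$, fix a strategy $\mathbf x_S=(\mathbf x_{S,i})_{i\in S}$ with a finite guarantee. Sums over coalitions will range over $\mathcal B$. Define the *average profile* $\mathbf z$ by
$$\mathbf z_i=\sum_{S\ni i}\lambda_S\,\mathbf x_{S,i}\in\mathbf F^i .$$
Our goal is to compare $J_{sys}(\mathbf z)$ with $\sum_S\lambda_S\Gamma_S(\mathbf x_S)$.

Give each $S\in\mathcal B$ an independent Poisson process of rate $\lambda_S$ on $(0,\infty)$. Among the coalitions containing user $i$, let $S(i)$ be the one that owns the earliest point, and set $\mathbf Y_i=\mathbf x_{S(i),i}$. Against any coalition $S$, each outsider $i$ plays $\mathbf Y_i$. Every realization of this attack is feasible, so
$$\Gamma_S(\mathbf x_S)\ \ge\ \mathbb E\,J^S\big(\mathbf x_S,(\mathbf Y_i)_{i\notin S}\big).\tag{1}$$

The analysis uses some properties of a unit-rate Poisson process $0<t_1<t_2<\cdots$. For $\theta\in[0,1]$, and with $0^0=1$, define
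$$A=1+\sum_{n\ge1}e^{-t_n},\qquad B_\theta=\sum_{n\ge1}\theta^{\,n-1}e^{-\theta t_n},\tag{2}$$
$$m_1=\mathbb E[A^{-1}],\qquad m_2=\mathbb E[A^{-2}],\qquad \kappa(\theta)=\mathbb E[B_\theta A^{-2}].$$
Since $\mathbb E\,e^{-\theta t_n}=(1+\theta)^{-n}$, we have $\mathbb EB_\theta=1$ and $\mathbb EA=2$. The variable $A-1$ has the Dickman distribution. By Campbell's formula,
$$\mathbb E\,e^{-v(A-1)}=\exp\Big(-\int_0^1\frac{1-e^{-vy}}{y}\,dy\Big),\qquad v\ge0.\tag{3}$$
The next lemma is proven in Appendix A.

**Lemma 3.1.**
1. *$m_1=e^{-\gamma}$ and $m_1+m_2<1$.*
2. *$\kappa(0)=m_2$ and $\kappa(1)=m_1-m_2$.*
3. *$(1-\theta)\kappa(\theta)$ is non-increasing on $[0,1]$.*
4. *$\theta\kappa(\theta)$ is non-decreasing on $[0,1]$.*

### 3.2 A single link

Fix a link of capacity $c$. Write $x_{S,i}$, $z_i$ and $Y_i$ for the entries of the corresponding vectors on this link, and let
$$x_S=\sum_{i\in S}x_{S,i},\qquad z=\sum_iz_i=\sum_S\lambda_Sx_S,\qquad M_i=\max_{S\ni i}x_{S,i},\qquad s=c-z.$$
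Assume that $z>0$, and let $\mathcal U=\{S\in\mathcal B:x_S>0\}$ be the family of coalitions that use the link. Each outsider $i$ is able to place $M_i$ on the link. Since all guarantees are finite,
$$x_S+\sum_{i\notin S}M_i<c\qquad\text{for all }S\in\mathcal U.\tag{4}$$

It follows that $s>0$. Indeed, $\sum_S\lambda_Sx_S=\sum_S\lambda_S\sum_{i\in S}z_i$ and $\mathcal U\neq\emptyset$, so some $S\in\mathcal U$ has $x_S\ge\sum_{i\in S}z_i$. For this $S$, the left side of (4) is at least $z$.

We split the weight of each coalition according to how heavily it uses the link:
$$\mu_S=\lambda_S\min\{1,x_S/z\},\qquad \nu_S=\lambda_S-\mu_S .$$
Define
$$\varepsilon=1-\sum_S\mu_S=\sum_S\lambda_S\frac{(x_S-z)_+}{z}\in[0,1),\tag{5}$$
and, for each user $i$,
$$\theta_i=\sum_{S\ni i}\nu_S=1-\sum_{S\ni i}\mu_S\in[\varepsilon,1],$$
$$g_i=\sum_{S\ni i}\nu_S(x_{S,i}-z_i)=\sum_{S\ni i}\mu_S(z_i-x_{S,i}).\tag{6}$$
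Thus $g_i$ measures how much user $i$ relieves the link when it belongs to a coalition that uses the link heavily. The following lemma shows that (4) limits the total relief.

**Lemma 3.2.** *Let $K:[0,1]\to[0,\infty)$ be such that $\theta K(\theta)$ is non-decreasing and $(1-\theta)K(\theta)$ is non-increasing. Then*
$$\sum_iK(\theta_i)\,g_i\le K(1)\,s .$$

*Proof.* Set $K(\theta)=K(1)/\theta$ for $\theta>1$. Both monotonicity properties then hold on $[0,\infty)$. Let
$$\Lambda=\sum_{S\in\mathcal U}\nu_S,\qquad \theta_i'=\sum_{S\in\mathcal U,\,S\ni i}\nu_S\le\min\{\theta_i,\Lambda\},\qquad \zeta_i=M_i-z_i\ge0 .$$
Subtracting $z$ from both sides of (4) gives
$$\sum_{i\in S}(x_{S,i}-z_i)+\sum_{i\notin S}\zeta_i\le s\qquad (S\in\mathcal U).$$
Multiply by $\nu_S$ and sum over $\mathcal U$. Since $x_{S,i}=0$ for $S\notin\mathcal U$, we obtain
$$\sum_iq_i\le\Lambda s,\qquad\text{where}\quad q_i=g_i+(\theta_i-\theta_i')z_i+(\Lambda-\theta_i')\zeta_i .\tag{7}$$
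We claim that $K(\theta_i)g_i\le K(\Lambda)q_i$ for every $i$, and consider two cases.

*Case 1: $\theta_i\le\Lambda$.* Here $q_i\ge g_i+(\Lambda-\theta_i)\zeta_i$. By (6) and $x_{S,i}\le M_i$, we have $-(1-\theta_i)\zeta_i\le g_i\le\theta_i\zeta_i$. The inequality
$$K(\theta_i)\,g\le K(\Lambda)\big(g+(\Lambda-\theta_i)\zeta_i\big)$$
is affine in $g$, so it suffices to check it at the two endpoints. At $g=\theta_i\zeta_i$ it follows from $\theta_iK(\theta_i)\le\Lambda K(\Lambda)$. At $g=-(1-\theta_i)\zeta_i$ it follows from $(1-\theta_i)K(\theta_i)\ge(1-\Lambda)K(\Lambda)$.

*Case 2: $\theta_i>\Lambda$.* Here $q_i\ge g_i+(\theta_i-\Lambda)z_i$. By (6) and $x_{S,i}\ge0$, we have $-\theta_iz_i\le g_i\le(1-\theta_i)z_i$. Consider the inequality
$$K(\theta_i)\,g\le K(\Lambda)\big(g+(\theta_i-\Lambda)z_i\big).$$
At $g=-\theta_iz_i$ it follows from $\theta_iK(\theta_i)\ge\Lambda K(\Lambda)$. At $g=(1-\theta_i)z_i$ it follows from $(1-\theta_i)K(\theta_i)\le(1-\Lambda)K(\Lambda)$.

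This proves the claim. By (7), $\sum_iK(\theta_i)g_i\le\Lambda K(\Lambda)s\le K(1)s$. ∎

Under the random attack, coalition $S$ faces the residual capacity
$$W_S=c-x_S-\sum_{i\notin S}Y_i .$$
By (4), $W_S>0$ for every $S\in\mathcal U$. We can now establish the central inequality.

**Lemma 3.3.**
$$\sum_{S\in\mathcal U}\lambda_S\,\mathbb E\Big[\frac{x_S}{W_S}\Big]\ \ge\ e^{-\gamma}\,\frac{z}{c-z}.$$

*Proof.* We first extract a unit-rate Poisson process from the attack. Independently *mark* each point of coalition $S$ with probability $\mu_S/\lambda_S$. Add an independent Poisson process of rate $\varepsilon$, whose points are marked and belong to no coalition. Neither step changes the attack. By (5), the marked points $t=(t_1,t_2,\dots)$ form a unit-rate Poisson process. Given $t$, their owners are independent, and each equals $S$ with probability $\mu_S$. The unmarked points are independent of the marked ones. Define $A$ and $B_\theta$ from $t$ as in (2).

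*Step 1: the conditional attack.* Fix a user $i$ with $\theta_i>0$ and condition on $t$. The unmarked points of the coalitions containing $i$ have total rate $\theta_i$. Hence, for $S\ni i$, the probability that the point defining $S(i)$ is $t_n$ and is owned by $S$ equals $\theta_i^{\,n-1}\mu_Se^{-\theta_it_n}$. The sum over $n$ is $\mu_SB_{\theta_i}$.

With the remaining probability $1-(1-\theta_i)B_{\theta_i}$, that point is unmarked, and its owner is then $S$ with probability $\nu_S/\theta_i$. By (6),
$$\mathbb E[Y_i-z_i\mid t]=-g_iB_{\theta_i}+\frac{g_i}{\theta_i}\big(1-(1-\theta_i)B_{\theta_i}\big)=\frac{g_i}{\theta_i}\,(1-B_{\theta_i}).\tag{8}$$

*Step 2: the weighted residual capacity.* We have
$$W_S=s+\sum_{i\in S}(z_i-x_{S,i})-\sum_{i\notin S}(Y_i-z_i)$$
and $\sum_{S\not\ni i}\mu_S=\theta_i-\varepsilon$. Therefore
$$\sum_S\mu_SW_S=(1-\varepsilon)s+\sum_ig_i-\sum_i(\theta_i-\varepsilon)(Y_i-z_i).$$
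A user with $\theta_i=0$ contributes nothing, because then $g_i=0$ and $\varepsilon=0$. Multiply by $A^{-2}$, take expectations and apply (8). This gives
$$\sum_S\mu_S\,\mathbb E[W_SA^{-2}]=(1-\varepsilon)\,s\,m_2+\sum_iK(\theta_i)g_i,$$
where $K(\theta)=m_2$ for $\theta\le\varepsilon$, and
$$K(\theta)=\frac{\varepsilon}{\theta}\,m_2+\Big(1-\frac\varepsilon\theta\Big)\kappa(\theta)\qquad\text{for }\theta>\varepsilon .$$

We check that $K$ meets the conditions of Lemma 3.2. This is clear on $[0,\varepsilon]$. For $\theta>\varepsilon$,
$$\theta K(\theta)=\varepsilon m_2+\Big(1-\frac\varepsilon\theta\Big)\cdot\theta\kappa(\theta),$$
$$(1-\theta)K(\theta)=(1-\varepsilon)m_2-\Big(1-\frac\varepsilon\theta\Big)\cdot\big(m_2-(1-\theta)\kappa(\theta)\big).$$
In each line the first term is the value at $\theta=\varepsilon$. By Lemma 3.1, the product that follows has two non-negative, non-decreasing factors. So both conditions hold.

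Since $K(1)=\varepsilon m_2+(1-\varepsilon)(m_1-m_2)$, Lemma 3.2 yields
$$\sum_S\mu_S\,\mathbb E[W_SA^{-2}]\le s\big((1-\varepsilon)m_1+\varepsilon m_2\big).\tag{9}$$

*Step 3: linearization.* For $W>0$, the tangent to $1/W$ at the point $sA$ gives
$$\frac1W\ge\frac{2}{sA}-\frac{W}{s^2A^2}.$$
Since $\mu_S=0$ outside $\mathcal U$, it follows from (9) that
$$\sum_{S\in\mathcal U}\mu_S\,\mathbb E\frac1{W_S}\ \ge\ \frac{2(1-\varepsilon)m_1-(1-\varepsilon)m_1-\varepsilon m_2}{s}=\frac{(1-\varepsilon)m_1-\varepsilon m_2}{s}.$$
Finally, $\lambda_Sx_S/z=\mu_S+\lambda_S(x_S-z)_+/z$. Whenever $x_S>z$, we have $W_S\le c-x_S<s$. By (5), the second terms therefore contribute at least $\varepsilon/s$. Altogether,
$$\frac1z\sum_{S\in\mathcal U}\lambda_S\,\mathbb E\frac{x_S}{W_S}\ \ge\ \frac{m_1+\varepsilon(1-m_1-m_2)}{s}\ \ge\ \frac{e^{-\gamma}}{s},$$
where the last inequality is Lemma 3.1(1). ∎

The marks depend on the link, but the attack does not. Lemma 3.3 thus applies to all links under one and the same attack.

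### 3.3 The cost of stability

**Theorem 3.1.** *Every queueing routing game with $J^*_{sys}<\infty$ has a stable vector of charges $\varphi$ with $\varphi(\mathcal N)\ge e^{-\gamma}J^*_{sys}$. That is, $\rho\le e^\gamma$.*

*Proof.* Take a balanced collection that attains the minimum in Lemma 2.1, and any strategies $\mathbf x_S$ with finite guarantees. A link with $z_l=0$ is used by none of these strategies. On every other link, apply Lemma 3.3 to the queueing delay, and the identity $\sum_S\lambda_Sx_S=z$ to the propagation delay. By (1),
$$\sum_S\lambda_S\Gamma_S(\mathbf x_S)\ \ge\ \sum_{l\in E}\Big(d_lz_l+e^{-\gamma}\frac{a_lz_l}{c_l-z_l}\Big)\ \ge\ e^{-\gamma}J_{sys}(\mathbf z)\ \ge\ e^{-\gamma}J^*_{sys}.$$
Taking the infimum over each $\mathbf x_S$ gives $\Phi\ge e^{-\gamma}J^*_{sys}$. ∎

Hence a subsidy of $44\%$ of the optimal cost always suffices, however close the network is to saturation. We next show that the constant cannot be improved.

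**Theorem 3.2.** *For every $\rho_0<e^\gamma$ there is a queueing routing game with $\rho>\rho_0$. Its network is a chain of pairs of parallel links, all links are identical, and the users have restricted sets of admissible paths.*

*Proof.* Fix integers $m>k\ge2$ and reals $\eta,R>0$. Let $\mathcal K$ be the family of $k$-subsets of $\{1,\dots,m\}$. Put $n=\binom mk$ and $n_0=\binom{m-1}{k-1}=nk/m$.

*The game.* The network has $n$ stages in series, one for each $U\in\mathcal K$. Each stage consists of a *main* link and a parallel *bypass*. Every link has $T(f)=1/(c-f)$, with $c=R+m/k+\eta$. For $1\le b\le m$, let $P_b$ be the end-to-end path that takes the bypass at every stage $U\ni b$ and the main link at every other stage. There are two kinds of users.

- For each $U\in\mathcal K$, a *local* user sends demand $R$ across stage $U$, and may use only its main link.
- For each $I\in\mathcal K$, a *transit* user has demand $1/n_0$ and admissible paths $P_b$, $b\in I$.

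Let $u_b$ be the total flow on $P_b$, so that $\sum_bu_b=m/k$. Write $u(U)=\sum_{b\in U}u_b$. The main link of stage $U$ has residual capacity $\eta+u(U)$. Every link has residual capacity at least $\eta$ in every profile. Hence the transit users together never pay more than $C=mn/(k\eta)$, which does not depend on $R$.

*The optimum.* In every profile, the average of $u(U)$ over $U\in\mathcal K$ equals $1$. Counting only the local users and using convexity,
$$J^*_{sys}\ge\frac{Rn}{1+\eta}.\tag{10}$$

*The coalitions.* Let $S_b$ consist of all local and transit users whose index set contains $b$. With weights $1/k$, these $m$ coalitions are balanced. The order of the stages does not affect costs, so by symmetry it suffices to bound $w(S_m)$.

Let all transit members of $S_m$ use $P_m$. Then $u_m=1$, and the local members pay at most
$$R\sum_{U'}\frac1{1+u(U')},\tag{11}$$
where $U'$ ranges over the $n_0$ subsets of $\{1,\dots,m-1\}$ of size $k-1$.

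The outsiders choose $(u_1,\dots,u_{m-1})$ from a Minkowski sum of simplices, one for each transit user $I\not\ni m$. The function (11) is convex, so it is maximized at a vertex of this polytope. Every vertex is the unique maximizer of some linear function with distinct coefficients. At a vertex, therefore, each transit outsider sends its entire demand on the admissible path that comes first in one common order.

Since (11) is symmetric, we may take this order to be $1,2,\dots,m-1$. Counting the sets $I\not\ni m$ whose smallest element is $b$ gives
$$u_b=\binom{m-1-b}{k-1}\Big/\binom{m-1}{k-1}.$$
With these values, let $Q_{m,k}=\mathbb E[1/(1+u(U'))]$, where $U'$ is uniformly random. Then $w(S_m)\le Rn_0Q_{m,k}+C$, and Lemma 2.1 gives
$$\Phi\le RnQ_{m,k}+mC/k .$$
Combine this with (10), and let $R\to\infty$ and then $\eta\to0$. The supremum of $\rho$ is thus at least $1/Q_{m,k}$.

*The limit.* Put $j=k-1$. As $m\to\infty$, we have $u_b-(1-b/m)^j\to0$ uniformly in $b$. Hence $u(U')$ converges in distribution to $\xi_1^j+\dots+\xi_j^j$, where the $\xi$'s are independent and uniform on $[0,1]$. The Laplace transform of this sum is
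$$\Big(1-\frac1j\int_0^1(1-e^{-vy})\,y^{1/j-1}\,dy\Big)^{j},$$
which tends to (3) as $j\to\infty$. So the sum converges in distribution to $A-1$. Since $1/(1+x)$ is bounded and continuous on $[0,\infty)$,
$$\lim_{k\to\infty}\lim_{m\to\infty}Q_{m,k}=\mathbb E[A^{-1}]=e^{-\gamma}.\qquad∎$$

Together, Theorems 3.1 and 3.2 establish that the supremum of $\rho$ over queueing routing games equals $e^\gamma$.

### 3.4 An explicit allocation

Theorem 3.1 obtains its charges from a linear program with exponentially many constraints. At a small loss in the constant, they can be replaced by a formula. Define the link prices
$$p_l(f)=d_l+a_l\,\frac{3(c_l-f)+f}{4(c_l-f)^2}.$$
These are increasing, and their integrals diverge at capacity. Let $\mathbf z=(\mathbf z^i)_{i\in\mathcal N}$ now denote a profile that minimizes the convex function $\sum_l\int_0^{f_l}p_l$, taken to be infinite at or above capacity. Then $s_l=c_l-z_l>0$ on every link.

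Let $h^i_l$ be the additional flow that user $i$ could place on link $l$. It equals $r^i-z^i_l$ if $l$ lies on an admissible path of $i$, and $0$ otherwise. Write $h^S_l=\sum_{i\in S}h^i_l$ and $h_l=h_l^{\mathcal N}$.

**Theorem 3.3.** *In every queueing routing game with $J^*_{sys}<\infty$, the charges*
$$\varphi^i=\sum_{l\in E}\left[d_lz^i_l+\frac{a_l}{4s_l}\Big(3z^i_l-\frac{z_l\,h^i_l}{\max\{s_l,h_l\}}\Big)\right]$$
*are stable and satisfy $\varphi(\mathcal N)\ge\frac12J^*_{sys}$.*

*Proof.* Summing over the users gives $\varphi(\mathcal N)\ge\sum_l\big(d_lz_l+a_lz_l/(2s_l)\big)\ge\frac12J^*_{sys}$.

For stability, let $S$ play a strategy with a finite guarantee, and let the outsiders play their parts of $\mathbf z$. Fix a link and drop its index. Let $x$ be the flow of $S$ on it, and put $\delta=z^S-x$ and $\delta_-=\max\{-\delta,0\}$. We claim that
$$\delta_-\le\frac{s\,h^S}{\max\{s,h\}}.\tag{12}$$
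Suppose that $\delta<0$. Then $-\delta\le h^S$, which proves (12) if $h\le s$. Moreover $x>0$, so the outsiders must be unable to saturate the link. This means that $-\delta<s-h+h^S$. If $h>s$, the right side is at most $sh^S/h$, and (12) follows.

We also have $x\delta\le z(\delta+\delta_-)$, because $x\le z$ whenever $\delta>0$. If $x>0$, the residual capacity is $s+\delta>0$, and $1/(s+\delta)\ge(3s-\delta)/(4s^2)$. Therefore
$$\frac{x}{s+\delta}\ \ge\ \frac{3s(z^S-\delta)-z(\delta+\delta_-)}{4s^2}\ \ge\ \frac1{4s}\Big(3z^S-\frac{z\,h^S}{\max\{s,h\}}\Big)-\frac{3s+z}{4s^2}\,\delta .$$
This also holds for $x=0$, with the left side read as $0$. Multiply by $a_l$, add $d_lx_l=d_lz^S_l-d_l\delta_l$, and sum over the links. The cost of $S$ is then at least
$$\varphi(S)+\sum_lp_l(z_l)\,(x_l-z^S_l).$$
The last sum is non-negative by the first-order optimality of $\mathbf z$. Hence $w(S)\ge\varphi(S)$. ∎

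Under this rule, a user is charged its propagation delay and three quarters of its queueing delay at the reference profile $\mathbf z$. It also receives a rebate for the traffic that it could have placed on each link but did not. The profile $\mathbf z$ serves only to compute the charges, and the actual traffic can follow the system optimum.

## 4 Affine and Convex Routing Games

### 4.1 Affine delays

For affine delays, the worst cost of stability coincides with the nonatomic price of anarchy, $4/3$ [2]. The upper bound below adapts the short proof of that result by Correa, Schulz and Stier-Moses [18]. The lower bound shows that the threat of malicious outsiders does not improve on it.

**Theorem 4.1.** *Every affine routing game has $\rho\le4/3$. The bound is approached on identical parallel links with restricted sets of admissible links.*

*Proof.* Let $\mathbf z$ minimize $\sum_l\int_0^{f_l}T_l$, and set $\varphi^i=\frac34J^{\{i\}}(\mathbf z)$. Then $\varphi(\mathcal N)\ge\frac34J^*_{sys}$. Suppose that $S$ sends $x_l$ on each link $l$ while the outsiders play their parts of $\mathbf z$. On link $l$ it pays
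$$x_lT_l(z_l)-a_lx_l(z^S_l-x_l)\ \ge\ x_lT_l(z_l)-\tfrac14a_l(z_l^S)^2\ \ge\ x_lT_l(z_l)-\tfrac14z^S_lT_l(z_l).$$
By the optimality of $\mathbf z$, we have $\sum_lx_lT_l(z_l)\ge J^S(\mathbf z)$. Hence $w(S)\ge\frac34J^S(\mathbf z)$, and $\varphi$ is stable.

For the lower bound, fix $m>k+1$ with $k\ge1$. Take $n=\binom mk$ parallel links with $T(f)=f$, indexed by the $k$-subsets $U$ of $\{1,\dots,m\}$. Each link has a local user of demand $1$ that is confined to it. For each $(k+1)$-subset $I$, a mobile user of demand $r=(k+1)/(m-k)$ may use the links $U\subset I$. The total demand is $2n$, so $J^*_{sys}\ge4n$.

Let $L$ be the coalition of all local users, and let $S_b$ consist of all users whose index set contains $b$. With weights $1/(k+1)$, the coalitions $L,S_1,\dots,S_m$ are balanced. In every profile the cost of $L$ equals the total load, so $w(L)=2n$.

In $S_b$, let each mobile member $I$ use the link $I\setminus\{b\}$. No outsider can reach a link $U\ni b$, so the local members pay $nk/m$ in total. Every other link carries exactly $r$ units of the coalition's flow, so the mobile members pay at most $2nr$ under any attack. By Lemma 2.1,
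$$\Phi\le\frac{2n+m\,(nk/m+2nr)}{k+1}=n\Big(\frac{k+2}{k+1}+\frac{2m}{m-k}\Big).$$
The factor in parentheses tends to $3$ as $m\to\infty$ and then $k\to\infty$. ∎

### 4.2 Convex delays

The preceding bounds depend on the form of the delay functions. Convexity alone does not suffice.

**Proposition 4.1.** *For every $N\ge3$, the supremum of $\rho$ over $N$-user games with convex non-decreasing delays is at least $N-1$. This holds on parallel links with restricted sets of admissible links.*

*Proof.* We again follow the garbage game [9]. Take $n=N-1$ links with $T(f)=(f-R)_+$. Each link has a local user of demand $R$ that is confined to it, and one mobile user of demand $1$ may use all links. In every profile the local users together pay $R$. Hence $J^*_{sys}\ge R$, and the coalition $L$ of local users has $w(L)=R$.

A coalition that omits only one local user can send the mobile demand on that user's link, and then pays $1$. These $n$ coalitions and $L$ are balanced with weights $1/n$. Thus $\Phi\le1+R/n$, and the claim follows as $R\to\infty$. ∎

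## 5 Conclusions

We considered agreements with side payments in general networks, where each coalition is valued at the cost it can guarantee against all other users. Although the core can be empty, for M/M/1 links the cost of stability never exceeds $e^\gamma$, and no smaller constant holds for all admissible path sets. Queueing networks thus have a bounded cost of stability even though their price of anarchy is unbounded. For network design, Theorem 3.3 suggests charging users for the links they load and compensating them for the links they could load but leave free.

Three questions remain open. The first is whether a constant bound holds for queueing games when the outsiders must announce a deterministic attack in advance, as in [5]. Our lower bound carries over to that setting, but our upper bounds for queues do not. The second is whether $e^\gamma$ is still approached when every path is admissible. The third is whether charges that achieve Theorem 3.1 can be computed in polynomial time.

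## References

[1] A. Orda, R. Rom, and N. Shimkin, "Competitive routing in multiuser communication networks," *IEEE/ACM Trans. Netw.*, vol. 1, 1993.

[2] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, vol. 49, 2002.

[3] M. Haviv and T. Roughgarden, "The price of anarchy in an exponential multi-server," *Oper. Res. Lett.*, vol. 35, 2007.

[4] G. Blocq and A. Orda, "How good is bargained routing?" *IEEE/ACM Trans. Netw.*, 2016.

[5] G. Blocq and A. Orda, "Coalitions in routing games: A worst-case perspective," arXiv:1310.3487.

[6] R. J. La and V. Anantharam, "Optimal routing control: Repeated game approach," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[7] H. E. Scarf, "On the existence of a cooperative solution for a general class of N-person games," *J. Econ. Theory*, vol. 3, 1971.

[8] J. Zhao, "The existence of TU α-core in normal form games," *Int. J. Game Theory*, vol. 28, 1999.

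[9] L. S. Shapley and M. Shubik, "On the core of an economic system with externalities," *Amer. Econ. Rev.*, vol. 59, 1969.

[10] Y. Bachrach, M. Polukarov, and N. R. Jennings, "The good, the bad and the cautious: Safety level cooperative games," in *Proc. WINE*, 2010.

[11] E. Altman, A. Singhal, C. Touati, and J. Li, "Resilience of routing in parallel link networks," Inria research report, hal-01249188, 2015.

[12] S. Anily and M. Haviv, "Cooperation in service systems," *Oper. Res.*, vol. 58, 2010.

[13] Y. Bachrach, E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe, and J. S. Rosenschein, "The cost of stability in coalitional games," in *Proc. SAGT*, 2009.

[14] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, 2002.

[15] N. Buchbinder, J. Naor, and R. Schwartz, "Simplex partitioning via exponential clocks and the multiway cut problem," in *Proc. STOC*, 2013.

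[16] J. C. Lagarias, "Euler's constant: Euler's work and modern developments," *Bull. Amer. Math. Soc.*, vol. 50, 2013.

[17] L. S. Shapley, "On balanced sets and cores," *Naval Res. Logist. Quart.*, vol. 14, 1967.

[18] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "Selfish routing in capacitated networks," *Math. Oper. Res.*, vol. 29, 2004.

## Appendix A: Proof of Lemma 3.1

**(1)** Let $G(v)=\int_0^v(1-e^{-y})\,dy/y$. By (3),
$$\mathbb E\,e^{-vA}=e^{-v}e^{-G(v)}=\frac{d}{dv}\big(v\,e^{-G(v)}\big).$$
The classical limit $G(v)-\ln v\to\gamma$, as $v\to\infty$, gives
$$m_1=\int_0^\infty\mathbb E\,e^{-vA}\,dv=\lim_{v\to\infty}v\,e^{-G(v)}=e^{-\gamma}<0.6 .$$
Next, $A=1+\xi A'$, where $\xi=e^{-t_1}$ is uniform on $[0,1]$, and $A'$ is distributed as $A$ and independent of $\xi$. Integrating over $\xi$ gives $m_2=\mathbb E[1/(1+A')]$. Apply Jensen's inequality to the concave function $y/(1+y)$ at $y=1/A'$. This yields $m_2\le m_1/(1+m_1)<0.375$, so $m_1+m_2<1$.

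**(2)** This follows from $B_0=1$ and $B_1=A-1$.

**(3)** Fix $t$. For $\theta<1$, the quantity $(1-\theta)B_\theta$ is the mean of $e^{-\theta t_X}$, where $\Pr(X=n)=(1-\theta)\theta^{n-1}$. The index $X$ increases stochastically with $\theta$, and $e^{-\theta t_n}$ is non-increasing in both $\theta$ and $n$. So $(1-\theta)B_\theta$ is non-increasing on $[0,1)$. It is non-negative and almost surely vanishes at $\theta=1$. Multiplying by $A^{-2}$ and taking expectations proves the claim.

**(4)** We have $\theta\kappa(\theta)=\sum_{n\ge1}\psi_n(\theta)$, where $\psi_n(\theta)=\theta^n\,\mathbb E[e^{-\theta t_n}A^{-2}]$. We show that each $\psi_n$ is non-decreasing.

Fix $n$, and let $A'=\sum_{j\ge n}e^{-(t_j-t_n)}$. This variable is distributed as $A$ and is independent of $(t_1,\dots,t_n)$. Define
$$A_\sigma=1+\sum_{j<n}e^{-\sigma t_j}+e^{-\sigma t_n}A',\qquad H(\sigma)=\mathbb E[A_\sigma^{-2}],$$
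so that $A_1=A$. The vector $(t_1,\dots,t_n)$ has density $e^{-t_n}$ on $\{0<t_1<\dots<t_n\}$. Rescaling it by the factor $1+\theta$ gives
$$\psi_n(\theta)=(1-\sigma)^nH(\sigma),\qquad\sigma=\frac1{1+\theta}\in\Big[\frac12,1\Big].$$
We must show that this expression is non-increasing in $\sigma$. Since $H'\ge0$ and $1-\sigma\le\sigma$, it suffices to prove that $\sigma H'(\sigma)\le nH(\sigma)$.

Put $v_j=\sigma t_j$. Differentiating under the expectation gives
$$\sigma H'(\sigma)=\mathbb E\Big[A_\sigma^{-3}\Big(\sum_{j<n}2v_je^{-v_j}+2v_ne^{-v_n}A'\Big)\Big].$$
This is justified because the integrand is at most $n+A'$. The maximum of $(2v-1)e^{-v}$ is $2e^{-3/2}<\frac12$, so $2ve^{-v}\le e^{-v}+\frac12$. Hence
$$\sigma H'(\sigma)\le\mathbb E\Big[A_\sigma^{-3}\Big(A_\sigma+\frac{n-1}2+\frac{A'-2}2\Big)\Big].$$
Given $t_1,\dots,t_n$, the factor $A_\sigma^{-3}$ is a decreasing function of $A'$, and $\mathbb EA'=2$. Therefore $\mathbb E[A_\sigma^{-3}(A'-2)]\le0$. Since $A_\sigma\ge1$, we conclude that
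$$\sigma H'(\sigma)\le\frac{n+1}2\,H(\sigma)\le nH(\sigma).\qquad∎$$
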